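\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dL}{\mathbb{L}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title[On the limit theorems for random Binomial-Fibonacci sequences]
{On a short proof of the limit theorems for random Binomial-Fibonacci sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bercu and Gamboa recently proved a strong law and a central limit theorem for the logarithm of a random Binomial-Fibonacci sequence of order $N\geq 1$ and parameter $0<p<1$. For $N=1$, they also obtained explicit constants and a large deviation principle. We give a short proof of these three theorems, with a missing factor restored in one of their two formulas for the variance. It rests on one pathwise comparison, which implies the strong law directly and yields a bound on the moments from which the other two theorems follow. No result on random matrices or Markov chains is needed, and no generating function is inverted. A few more lines extend the large deviation principle to every $N$.
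\end{abstract}

\maketitle

\section{Introduction and Motivation}
\label{SectionIM}

The growth rate of a random Fibonacci sequence is usually hard to compute. It exists by the theorem of Furstenberg and Kesten \cite{FK1960}, but in the model of Viswanath \cite{VIS2000} it is an integral against a fractal measure. Bercu and Gamboa \cite{BG2026} introduced a more tractable family, the random Binomial-Fibonacci sequences,
\begin{equation*}
X_{n+1}=X_n+X_{n+\theta_{n+1}-N},
\end{equation*}
where the $\theta_n$ are independent with Binomial $\cB(N,p)$ distribution and $0<p<1$. They proved almost sure convergence and a central limit theorem for $n^{-1}\log X_n$. When $N=1$, they computed the limit and the variance, and they established a large deviation principle.

Each of their theorems has its own set of tools. The almost sure convergence uses the Furstenberg-Kesten theorem, the ergodicity of iterated random functions, and the stationary law of the ratios $X_n/X_{n-1}$. The central limit theorem is deduced from one for regenerative Markov chains, and the variance from results on iterated random functions. The large deviations require a convolution equation for the moments, its generating function, and an expansion at the dominant pole.

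Our purpose is to replace these tools by one elementary observation: restarting the recurrence at any time from a geometric progression changes its future by a factor of at most $2^N$, and changes nothing just after $N$ consecutive doublings. The almost sure convergence, with the value of the limit, is then a consequence of the ordinary strong law of large numbers. The same observation gives the bound
\begin{equation}
\label{INTROBOUND}
\big|\log \dE[X_n^t]-n\Lambda(t)\big|\leq 5N|t| \qquad \text{for all } n\geq N+1,
\end{equation}
whenever $\Lambda(t)$ solves the implicit equation \eqref{GENLAMBDA} below. Taking $t$ of order $1/\sqrt{n}$ gives the central limit theorem and its variance. Keeping $t$ fixed gives the large deviation principle.

Several of the underlying ideas are known. The regeneration after $N$ doublings is noted in \cite[Appendix B]{BG2026}, and the blocks of Fibonacci numbers for $N=1$ appear in \cite[Appendix C]{BG2026}. For $N=1$, one of the two transfer matrices has rank one, so that the value of the exponent is an instance of a formula of Pincus \cite{PIN1985}; see Lima and Rahibe \cite[(2.6)]{LR1994}, and Duarte {\it et al} \cite{DDGK2025} for the renewal structure of such products. Doubling is also among the perturbations of the Fibonacci recurrence considered by Ben-Naim and Krapivsky \cite{BK2006}. Comparing solutions by positivity goes back at least to \cite{FK1960}, and Appendix A is the classical renewal-reward argument \cite{SMI1955}.

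Exponential moments of regenerative processes were studied by Glynn and Whitt \cite{GW1994}. The closest result to \eqref{INTROBOUND} that we know is due to Tsirelson \cite{TSI2012}, who obtains a bounded error for renewal-reward processes from a uniform renewal theorem. Our proof of \eqref{INTROBOUND} avoids renewal theorems. It is a form of Wald's identity \cite{WAL1944} in which one looks ahead to the next regeneration, a device also used by Daley and Miyazawa \cite{DM2017}. None of the results mentioned so far is assumed here. Beyond the strong law and the implicit function theorem, the proofs of the three theorems call only on Curtiss's continuity theorem and, as in \cite{BG2026}, on the G\"artner-Ellis theorem.

Section 2 defines the sequences and presents the comparison. The three theorems are stated in Section 3, where we also explain the correction to the variance formula. Section 4 extends the large deviation principle to all $N$. Their proofs occupy the Appendices.

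\section{Restarting a random Binomial-Fibonacci sequence}
\label{SectionBF}

Fix an integer $N\geq 1$ and $0<p<1$, and put $q=1-p$. Let $(\theta_n)_{n\geq 1}$ be independent $\cB(N,p)$ random variables, and let $\cF_n=\sigma(\theta_1,\ldots,\theta_n)$. We write $(F_k)$ for the Fibonacci numbers, with $F_1=F_2=1$, and $\varphi$ for the golden ratio. The random variable $G$ is geometric, with $\dP(G\geq k)=q^k$ for $k\geq 0$.

\begin{defi}[\cite{BG2026}]
The random Binomial-Fibonacci sequence $\cB\cF(N,p)$ starts from $X_0=X_1=1$, obeys $X_{n+1}=X_n+X_{n-1}$ for $1\leq n\leq N$, and continues by
\begin{equation}
\label{REC}
X_{n+1}=X_n+X_{n+\theta_{n+1}-N}, \qquad n\geq N+1.
\end{equation}
For $N=1$, it is called the random Bernoulli-Fibonacci sequence $\cB\cF(p)$.
\end{defi}

By induction, $X_n\leq X_{n+1}\leq 2X_n$, so that $1\leq X_n\leq 2^n$. Step \eqref{REC} is a doubling when $\theta_{n+1}=N$. We call $n$ a \emph{doubling time} if $n\geq 2N+1$ and $\theta_{n-N+1}=\cdots=\theta_n=N$.

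For each $n\geq 0$, we restart the recurrence at time $n$ from a geometric progression:
\begin{equation}
\label{RESTART}
Y_{n,k}=2^k \quad (-N\leq k\leq 0), \qquad
Y_{n,k+1}=Y_{n,k}+Y_{n,k+\theta_{n+k+1}-N} \quad (k\geq 0).
\end{equation}
Here again, $Y_{n,k}\leq Y_{n,k+1}\leq 2Y_{n,k}$.

\begin{lem}
\label{L-COMP}
For all $n\geq N+1$ and $k\geq 0$,
\begin{equation}
\label{COMP}
X_nY_{n,k}\leq X_{n+k}\leq 2^NX_nY_{n,k}.
\end{equation}
If $n$ is a doubling time, then $X_{n+k}=X_nY_{n,k}$.
\end{lem}

\begin{proof}
For $-N\leq k\leq 0$, we have $2^kX_n\leq X_{n+k}\leq X_n\leq 2^{N+k}X_n$, with equality on the left at a doubling time. As sequences in $k$, the three terms of \eqref{COMP} satisfy the same recurrence \eqref{RESTART}, and this recurrence preserves inequalities and equalities.
\end{proof}

We now read $\theta_{n+1},\theta_{n+2},\ldots$ in blocks of length $N$ and stop at the first block made of doublings only. In other words, we set
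\begin{equation*}
T_n=\min\big\{k\in\{N,2N,\ldots\} : \theta_{n+k-N+1}=\cdots=\theta_{n+k}=N\big\},
\qquad W_n=Y_{n,T_n}.
\end{equation*}
For $n\geq N+1$, the time $n+T_n$ is a doubling time. The pair $(T_n,W_n)$ is a fixed function of $(\theta_{n+1},\theta_{n+2},\ldots)$. It is therefore independent of $\cF_n$ and distributed as $(T,W)=(T_0,W_0)$. Each block stops the count with probability $\rho=p^{N^2}$, so $T/N$ is geometric on $\{1,2,\ldots\}$ with mean $1/\rho$. In addition,
\begin{equation}
\label{WT}
0\leq \log W\leq T\log 2.
\end{equation}

For example, when $N=1$, the sequence $2Y_{0,k}$ starts from $F_2,F_3$ at $k=-1,0$. It follows the Fibonacci rule for $T-1$ steps and then doubles. Hence $W=2Y_{0,T-1}=F_{T+2}$, and
\begin{equation}
\label{NONE}
(T,W)\overset{\cL}{=}(G+1,F_{G+3}) \qquad \text{when } N=1.
\end{equation}

\section{Main results}
\label{SectionMR}

The three statements below correspond to Theorems 3.1, 3.2 and 3.3 of \cite{BG2026}. For $k\geq 0$, let
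\begin{equation*}
h_k=\log\left(\frac{F_{k+3}}{F_{k+2}}\right).
\end{equation*}
We begin with the Lyapunov exponent.

\begin{thm}
\label{T-AS}
Let $(X_n)$ be a $\cB\cF(N,p)$ sequence, where $N\geq 1$ and $0<p<1$. Almost surely and in $\dL^1$,
\begin{equation}
\label{AS}
\lim_{n\to\infty}\frac{1}{n}\log X_n=L(p)=\frac{\dE[\log W]}{\dE[T]}\in[0,\log 2].
\end{equation}
For $N=1$, this limit equals
\begin{equation}
\label{LYAP}
L(p)=\dE[h_G]=\sum_{k=0}^\infty p(1-p)^k\log\left(\frac{F_{k+3}}{F_{k+2}}\right).
\end{equation}
\end{thm}

\begin{proof}
See Appendix A.
\end{proof}

The fluctuations around $L(p)$ are described by the same pair $(T,W)$.

\begin{thm}
\label{T-CLT}
Let $(X_n)$ be a $\cB\cF(N,p)$ sequence, where $N\geq 1$ and $0<p<1$. As $n\to\infty$,
\begin{equation}
\label{CLT}
\frac{\log X_n-nL(p)}{\sqrt{n}}\overset{\cL}{\longrightarrow}\cN\big(0,\Gamma(p)\big),
\qquad
\Gamma(p)=\frac{\dE\big[(\log W-TL(p))^2\big]}{\dE[T]}.
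\end{equation}
For $N=1$, the variance equals
\begin{equation}
\label{VAR}
\Gamma(p)=p\,\dE\Big[\big(\log F_{G+3}-(G+1)L(p)\big)^2\Big]=\sigma^2(p)+2\tau^2(p),
\end{equation}
where
\begin{equation}
\label{TAU}
\sigma^2(p)=\Var(h_G), \qquad \tau^2(p)=\sum_{\ell=1}^\infty(1-p)^\ell\Cov(h_G,h_{G+\ell}).
\end{equation}
\end{thm}

\begin{proof}
See Appendix B.
\end{proof}

\begin{rem}
\label{R-MISPRINT}
The first expression in \eqref{VAR} agrees with \cite[(3.6)]{BG2026}. The series for $\tau^2(p)$, however, is printed in \cite[(3.5)]{BG2026} without the factor $(1-p)^\ell$, and this factor cannot be dropped. Indeed, as $q\to 0$,
\begin{equation*}
\Cov(a_G,b_G)=q(a_1-a_0)(b_1-b_0)+O(q^2),
\end{equation*}
uniformly over sequences $a,b$ with a common bound. The series in \eqref{TAU} is thus $O(q^2)$. Since $h_k\to\log\varphi$ geometrically fast, the series without the factor is $\Cov(h_G,s_G)$, with $s_k=\sum_{\ell\geq 1}(h_{k+\ell}-\log\varphi)$ bounded. It equals $q\log(3/4)\log(2\varphi/3)+O(q^2)$, so the two series differ for $p$ close to $1$.
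\end{rem}

We finally turn to large deviations in the Bernoulli case.

\begin{thm}
\label{T-LDP}
Let $(X_n)$ be a $\cB\cF(p)$ sequence, where $0<p<1$. For every $t\in\dR$, exactly one real number $\Lambda(p,t)$ satisfies
\begin{equation}
\label{DEFLAMBDA}
\dE\Big[F_{G+3}^t\exp\big(-(G+1)\Lambda(p,t)\big)\Big]=1,
\end{equation}
and it is the limit of $n^{-1}\log\dE[X_n^t]$. The large deviation principle holds for $(n^{-1}\log X_n)$ at speed $n$, with the good rate function
\begin{equation}
\label{RATE}
I(p,x)=\sup_{t\in\dR}\big\{xt-\Lambda(p,t)\big\}.
\end{equation}
\end{thm}

\begin{proof}
See Appendix C.
\end{proof}

\section{One step further}
\label{SectionF}

The proof of Theorem \ref{T-LDP} uses the assumption $N=1$ only to solve \eqref{DEFLAMBDA}. Lemma \ref{L-COMP} allows us to remove this assumption. The resulting statement is not needed for the theorems above.

\begin{thm}
\label{T-LDPN}
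The conclusions of Theorem \ref{T-LDP} hold for $\cB\cF(N,p)$ sequences with any $N\geq 1$ and $0<p<1$, once \eqref{DEFLAMBDA} is replaced by
\begin{equation}
\label{GENLAMBDA}
\dE\Big[W^t\exp\big(-T\Lambda(p,t)\big)\Big]=1.
\end{equation}
\end{thm}

\begin{proof}
See Appendix D.
\end{proof}

For $N\geq 2$, the quantities $L(p)$, $\Gamma(p)$ and $\Lambda(p,t)$ are thus determined by the law of $(T,W)$. We have no description of this law as simple as \eqref{NONE}.

\appendix

\section{Proof of the almost sure convergence}

Put $n_0=N+1$ and $n_{j+1}=n_j+T_{n_j}$. These are finite stopping times, and the pair $(T_{n_j},W_{n_j})$ is $\cF_{n_{j+1}}$-measurable. Conditioning on the value of $n_j$ shows that this pair is independent of $\cF_{n_j}$ and distributed as $(T,W)$. The pairs are therefore independent and identically distributed.

For $j\geq 1$, $n_j$ is a doubling time, so Lemma \ref{L-COMP} gives $X_{n_{j+1}}=X_{n_j}W_{n_j}$. Both $T$ and $\log W$ are integrable, by \eqref{WT}. The strong law of large numbers then yields
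\begin{equation*}
\frac{n_j}{j}\longrightarrow\dE[T], \qquad \frac{\log X_{n_j}}{j}\longrightarrow\dE[\log W] \qquad \text{a.s.}
\end{equation*}
As $(X_n)$ is nondecreasing, we have for $n_j\leq n<n_{j+1}$
\begin{equation*}
\frac{\log X_{n_j}}{n_{j+1}}\leq\frac{\log X_n}{n}\leq\frac{\log X_{n_{j+1}}}{n_j},
\end{equation*}
which proves \eqref{AS} almost surely. Convergence in $\dL^1$ follows from $0\leq n^{-1}\log X_n\leq\log 2$.

When $N=1$, we use \eqref{NONE} and the telescoping sum $\log F_{G+3}=h_0+\cdots+h_G$ to get
\begin{equation*}
L(p)=p\,\dE[h_0+\cdots+h_G]=p\sum_{k=0}^\infty\dP(G\geq k)h_k=\sum_{k=0}^\infty pq^kh_k.
\end{equation*}
This is \eqref{LYAP}. \qed

\section{Proof of the central limit theorem}

For real $t$ and $\lambda$, let
\begin{equation*}
\Phi(t,\lambda)=\dE\big[W^te^{-\lambda T}\big]\in(0,\infty].
\end{equation*}
The next two lemmas serve both for the central limit theorem and for the large deviations.

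\begin{lem}
\label{L-MOM}
If $\Phi(t,\lambda)=1$, then for all $n\geq N+1$,
\begin{equation}
\label{MOM}
\big|\log\dE[X_n^t]-n\lambda\big|\leq 5N|t|.
\end{equation}
\end{lem}

\begin{proof}
Put $Z_n=X_n^te^{-\lambda n}$ and $D_n=W_n^te^{-\lambda T_n}$, so that $D_n$ has mean one and is independent of $\cF_n$. We look ahead to time $n+T_n$ and consider $M_n=Z_{n+T_n}$. By Lemma \ref{L-COMP}, $M_n$ lies within a factor $2^{N|t|}$ of $Z_nD_n$. Hence
\begin{equation}
\label{MZ}
\big|\log\dE[M_n]-\log\dE[Z_n]\big|\leq N|t|\log 2.
\end{equation}

If $T_n>N$, then $n+T_n=n+N+T_{n+N}$, and $M_{n+N}=M_n$. If $T_n=N$, then $n+N$ is a doubling time, and Lemma \ref{L-COMP} gives $M_{n+N}=Z_{n+N}D_{n+N}$, while $M_n=Z_{n+N}$. The event $\{T_n=N\}$ and the variable $Z_{n+N}$ are $\cF_{n+N}$-measurable, so the factor $D_{n+N}$ averages to one. Consequently,
\begin{equation*}
\dE[M_{n+N}]=\dE[M_n].
\end{equation*}

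Choose $m\in\{N+1,\ldots,2N\}$ congruent to $n$ modulo $N$. By \eqref{WT}, the equation $\Phi(t,\lambda)=1$ forces $|\lambda|\leq|t|\log 2$. Since $1\leq X_m\leq 2^m$, we get $|\log Z_m|\leq 4N|t|\log 2$. Applying \eqref{MZ} at $n$ and at $m$ now gives $|\log\dE[Z_n]|\leq 6N|t|\log 2\leq 5N|t|$.
\end{proof}

\begin{lem}
\label{L-IFT}
Suppose that $\Phi(t_0,\lambda_0)=1$ and $\Phi(t_0,\lambda_0-\varepsilon)<\infty$ for some $\varepsilon>0$. Near $t_0$, there is a $C^\infty$ function $\Lambda$ with $\Lambda(t_0)=\lambda_0$ and $\Phi(t,\Lambda(t))=1$. This identity may be differentiated under the expectation.
\end{lem}

\begin{proof}
Let $|t-t_0|+|\lambda-\lambda_0|\leq\varepsilon/2$. By \eqref{WT}, each partial derivative of order $k$ of $W^te^{-\lambda T}$ is bounded by $T^ke^{\varepsilon T/2}W^{t_0}e^{-\lambda_0T}$, which is integrable. So $\Phi$ is smooth near $(t_0,\lambda_0)$, with $\partial_\lambda\Phi<0$, and the implicit function theorem applies.
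\end{proof}

\noindent{\bf Proof of Theorem \ref{T-CLT}.}
Since $T/N$ is geometric, Lemma \ref{L-IFT} applies at $(0,0)$. Differentiating $\dE[\exp(t\log W-\Lambda(t)T)]=1$ once and twice at $t=0$, we find
\begin{equation*}
\dE\big[\log W-\Lambda'(0)T\big]=0, \qquad
\dE\big[(\log W-\Lambda'(0)T)^2\big]=\Lambda''(0)\dE[T].
\end{equation*}
Thus $\Lambda(t)=L(p)t+\Gamma(p)t^2/2+o(t^2)$. For any fixed $s\in\dR$, Lemma \ref{L-MOM} with $t=s/\sqrt{n}$ and $n$ large gives
\begin{equation*}
\log\dE\left[\exp\left(s\,\frac{\log X_n-nL(p)}{\sqrt{n}}\right)\right]
=n\Lambda\Big(\frac{s}{\sqrt{n}}\Big)-s\sqrt{n}L(p)+O\Big(\frac{1}{\sqrt{n}}\Big)
\longrightarrow\frac{\Gamma(p)s^2}{2}.
\end{equation*}
Curtiss's theorem \cite{CUR1942} states that if moment generating functions converge, on a neighborhood of zero, to the finite moment generating function of some law, then convergence in distribution to that law holds. This proves \eqref{CLT}.

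When $N=1$, the first equality in \eqref{VAR} comes from \eqref{NONE}. For the second, put $g_k=h_k-L(p)$. This sequence is bounded and $\dE[g_G]=0$. Expanding the square and using $\dP(G\geq k)=q^k$, we obtain
\begin{align*}
\Gamma(p)=p\,\dE\big[(g_0+\cdots+g_G)^2\big]
&=\sum_{k=0}^\infty pq^kg_k^2+2\sum_{\ell=1}^\infty\sum_{k=0}^\infty pq^{k+\ell}g_kg_{k+\ell}\\
&=\Var(h_G)+2\sum_{\ell=1}^\infty q^\ell\Cov(h_G,h_{G+\ell}),
\end{align*}
as claimed. \qed

\section{Proof of the large deviation principle}

Let $N=1$ and fix $t\in\dR$. By \eqref{NONE}, equation \eqref{DEFLAMBDA} reads $\Phi(t,\Lambda(p,t))=1$. Since $\varphi^{k+1}\leq F_{k+3}\leq\varphi^{k+2}$, the quantity $\Phi(t,\lambda)$ lies within a factor $\varphi^{|t|}$ of the geometric series $(p/q)\sum_{k\geq 1}(q\varphi^te^{-\lambda})^k$. With $\lambda_*=\log(q\varphi^t)$, it follows that
\begin{equation}
\label{BLOWUP}
\Phi(t,\lambda)<\infty \quad \text{for } \lambda>\lambda_*, \qquad
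\lim_{\lambda\downarrow\lambda_*}\Phi(t,\lambda)=\infty.
\end{equation}
The function $\Phi(t,\cdot)$ is therefore infinite up to $\lambda_*$, and it decreases continuously and strictly from $\infty$ to $0$ on $(\lambda_*,\infty)$. So $\Phi(t,\lambda)=1$ has exactly one solution $\Lambda(p,t)$, which exceeds $\lambda_*$. Lemma \ref{L-IFT} and uniqueness show that $\Lambda(p,\cdot)$ is smooth on $\dR$, and Lemma \ref{L-MOM} gives
\begin{equation*}
\lim_{n\to\infty}\frac{1}{n}\log\dE[X_n^t]=\Lambda(p,t).
\end{equation*}

We conclude with the G\"artner-Ellis theorem \cite[Theorem 2.3.6]{DZ2010}: if $n^{-1}\log\dE[e^{tS_n}]$ converges for every real $t$ to a finite differentiable function, then $(S_n/n)$ satisfies the large deviation principle at speed $n$, and its good rate function is the Legendre transform of that limit. Taking $S_n=\log X_n$ proves Theorem \ref{T-LDP}. \qed

\section{Proof of the extension to every order}

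The argument of Appendix C applies to any $N$ for which, given $t\in\dR$, \eqref{BLOWUP} holds with some real $\lambda_*$. To check this, set
\begin{equation*}
a_k=2^{N|t|}\,\dE\big[Y_{0,kN}^t\ind_{\{T>kN\}}\big], \qquad k\geq 0.
\end{equation*}
The proof of Lemma \ref{L-COMP} works for $(Y_{0,n})$ in place of $(X_n)$, and gives
\begin{equation*}
Y_{0,(j+k)N}^t\leq 2^{N|t|}\,Y_{0,jN}^t\,Y_{jN,kN}^t.
\end{equation*}
Also, $\{T>(j+k)N\}=\{T>jN\}\cap\{T_{jN}>kN\}$. By independence, $a_{j+k}\leq a_ja_k$. Fekete's lemma on submultiplicative sequences then shows that $a_k^{1/k}$ converges to $\mu=\inf_{k\geq 1}a_k^{1/k}$. Moreover $\mu\geq(1-\rho)2^{-N|t|}>0$, because $1\leq Y_{0,kN}\leq 2^{kN}$.

On the event $\{T=(k+1)N\}$, we have $W=2^NY_{0,kN}$. Hence
\begin{equation*}
\Phi(t,\lambda)=\rho\,2^{N(t-|t|)}\sum_{k=0}^\infty a_ke^{-\lambda(k+1)N}.
\end{equation*}
This series converges when $e^{\lambda N}>\mu$. Since $a_k\geq\mu^k$, it tends to infinity as $e^{\lambda N}\downarrow\mu$. So \eqref{BLOWUP} holds with $\lambda_*=N^{-1}\log\mu$, and Theorem \ref{T-LDPN} follows. \qed

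\end{document}
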